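# Polynomial-Time Probabilistic Maps for Mobile Objects under Symmetric Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the joint distribution of $n$ mobile objects in a region with $N$ cells, conditioned on noisy measurements. The objects are indistinguishable, cannot share a cell, and jump between cells at symmetric rates. The sensors inspect one cell at a time and may be steered by any feedback policy.

Our main result is that this distribution forgets its prior in a time polynomial in $N$, the jump rates, and the relaxation time of a single object. The bound does not depend on the number of objects, the quality of the sensors, or the policy. Combined with a recent counting algorithm of Chen and Liu, it gives a filter that samples entire configurations with expected total variation error $\epsilon$. Its memory and time per sample are polynomial in the quantities above, the measurement rate, and $1/\epsilon$, and do not grow with the elapsed time. The guarantee holds from the start for separable priors, and after a polynomial delay for all others.

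The proof rests on an inequality showing that measurements which could count the objects must also erase the prior. If one allows asymmetric rates, or minimum distances in an arbitrary metric, a polynomial-time filter for time-varying rates would break standard cryptographic assumptions.

## 1 Introduction

Consider a vehicle that must find or avoid many moving objects using unreliable sensors. Whether a route is safe depends on the occupancy of many cells at once. The vehicle therefore needs the joint distribution of all the positions given the measurements, which is called the *probabilistic map*. For $n$ indistinguishable objects in $N$ cells, this map has $\binom Nn$ entries.

Hespanha and Kızıloçak [11] proposed to store it in *separable* form: a product of one weight per occupied cell, restricted to configurations that respect a minimum distance. They showed that this form survives sensor fusion exactly, which solves the storage problem for static objects. For mobile objects their error bound cannot be made small on configurations in which objects are close. The representation also has an intrinsic limit, since it cannot express that each of two clouds of cells holds exactly one object. This leaves open whether the joint map of interacting mobile objects can be kept to arbitrary accuracy, indefinitely, at polynomial cost.

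A natural attempt is to discard old measurements and run Bayes' rule on the recent ones. There are three difficulties:

1. In high dimension, a filter can remember its prior even when the hidden process forgets it quickly [17].
2. Vehicles choose where to look according to what they have seen, so the measurements are not a fair sample of the region.
3. Even for a short list of measurements, the map is a sum over exponentially many trajectories.

We overcome these difficulties when the jump rates are symmetric, the minimum distance only forbids sharing a cell, and each measurement concerns one cell. No weakness of interaction, low density, or sensor accuracy is needed.

The central step is Theorem 1. It bounds the influence of the prior by comparing the likelihood of the measurements under $n$ objects with their likelihoods under $n-1$ and $n+1$. The number $n$ is known, and the other two serve only in the analysis. For two kinds of sensors that cover the whole region, this immediately gives short windows (Theorem 2). For steerable sensors in a connected region, we show that on each time interval the measurements either reveal something about the number of objects or are too weak to interfere with mixing. Both cases lead to forgetting (Theorem 3). Theorem 4 gives the resulting algorithm. Theorem 5 shows that, under cryptographic assumptions, neither restriction on the motion can simply be dropped.

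Classical forgetting bounds [2, 9] involve minorization constants that are not polynomially bounded in our model, as does the windowed Monte Carlo filter of [14]. The bounds of [10] require a single observation to distinguish any two state distributions, which a single-cell sensor cannot do. Those of [19] concern the prediction of observations, on average over time. Local filters [16, 18] approximate marginals under weak interaction. We know of no earlier polynomial-cost filter for exclusion on general graphs whose joint error is small uniformly in time.

Learning the number of particles in a monitored exclusion process is known in physics as *charge sharpening* [1]. Iadecola [12] relates it numerically to memory in the measurement sequence, and bounds the extra memory caused by not knowing that number. Theorem 1 controls the memory that remains when the number is known. Our main tools are the strongly Rayleigh distributions of Borcea, Brändén and Liggett [4] and, for the third difficulty, the algorithm of Chen and Liu [8].

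## 2 Probabilistic maps

Let $\mathcal R$ be a set of $N\ge2$ cells and let $\mathcal C_j$ be the family of its $j$-element subsets. There are $n$ objects, $1\le n\le N-1$, which occupy the set $\mathbf S(t)\in\mathcal C_n$ at time $t\ge0$. Measurements are taken at the times $t_k=kh$, $k\ge1$.

An object at $x$ jumps to $x'$ at a known deterministic rate $q_t(x,x')$, unless the jump would bring it closer than $d_{\min}$ to another object. The rates are constant on each interval $(t_{k-1},t_k]$. This is the continuous-time limit of the motion model in [11]. Except in Section 6, we impose the following.

**Assumption 1.** The minimum distance only forbids two objects from sharing a cell. Moreover, $q_t(x,x')=q_t(x',x)$ and $\sum_{x'}q_t(x,x')\le\Lambda$.

Equivalently, the contents of $x$ and $x'$ are exchanged at rate $q_t(x,x')$. This *symmetric exclusion process* is defined for any number of objects and preserves the uniform distribution on each $\mathcal C_j$. Some of our results also require that a single object can get around the region.

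**Assumption 2.** There is $\lambda\in(0,\Lambda]$ such that, for every $t$ and every $u\in\mathbb R^{\mathcal R}$ with zero sum,
$$\sum_{\{x,x'\}}q_t(x,x')\big(u(x)-u(x')\big)^2\ge\lambda\|u\|_2^2 .$$

For unit rates on a square grid, $\Lambda=4$ and $\lambda$ is of order $1/N$.

The *probabilistic map* $m(\cdot\,;t)$ is the distribution of $\mathbf S(t)$ given the measurements up to time $t$. A prior is *separable* if it is proportional to $\prod_{x\in S}f(x)$ on $\mathcal C_n$ for some $f\ge0$. Examples are the uniform prior and a known initial configuration. We write $\|\mu-\mu'\|:=\frac12\sum_S|\mu(S)-\mu'(S)|$ for the total variation distance.

## 3 Sensor likelihood functions

Given the trajectory and the earlier measurements, the $k$th measurement equals $y$ with probability $\ell(y,\mathbf S(t_k))$. We consider three alternatives. The first describes short-range sensors carried by vehicles.

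**Assumption 3.** A policy selects a cell $a_k$ and two strictly positive distributions $g_k^0,g_k^1$ on a finite set, as arbitrary functions of the earlier measurements. The reading $s_k$ has distribution $g_k^1$ if $a_k$ is occupied and $g_k^0$ otherwise. The measurement $y_k$ records the selection and the reading.

Idle periods correspond to $g_k^0=g_k^1$, and several vehicles can take turns. Randomized policies are covered by conditioning on their random seed. The other two alternatives describe sensors that cover the whole region.

**Assumption 3′.** With probability $\gamma\in(0,1)$, the sensor reports the cell of a uniformly chosen object. Otherwise it reports a uniformly chosen cell. Thus $\ell(y,S)=(1-\gamma)/N+(\gamma/n)\mathbf 1[y\in S]$. We set $\beta:=\gamma/n$.

**Assumption 3″.** The sensor inspects a uniformly chosen cell and reports it. It signals a detection with probability $p_1$ if the cell is occupied and $p_0$ if not, where $p_0,p_1\in(0,1)$ are distinct. We set $\beta:=2|p_1-p_0|/N$.

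In each case the likelihood of an outcome depends on the occupancy of a single cell. It therefore has the product form used in [11],
$$\ell(y,S)=c_y\prod_{x\in S}\ell_1(y,x),\qquad c_y>0,\quad \ell_1(y,x)>0. \tag{1}$$
We use this formula for sets $S$ of every size. Under Assumptions 3 and 3″ it sums to one over $y$ for every size. Under Assumption 3′ it sums to $1+\gamma(|S|-n)/n$.

## 4 Windowed probabilistic maps

Fix an integer $K\ge1$ and a measurement time $t\ge T:=Kh$. Let $Y$ be the list of the $K$ measurements in the window $(t-T,t]$. For $A,B\subset\mathcal R$, define the *transfer matrix*
$$\Psi(A,B):=\mathrm E\Big[\mathbf 1[\mathbf S(t)=B]\prod_{t-T<t_k\le t}\ell(y_k,\mathbf S(t_k))\ \Big|\ \mathbf S(t-T)=A\Big],$$
where $Y$ is held fixed and the expectation is over the motion. Let
$$Z(A):=\sum_B\Psi(A,B),\qquad Z_j:=\sum_{A\in\mathcal C_j}Z(A),\qquad P_j(Y):=Z_j\Big/\binom Nj .$$
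Then $m^A:=\Psi(A,\cdot)/Z(A)$ is the map of an observer who knows that the window starts at $A$. The *windowed map* uses the uniform prior at the start of the window:
$$\hat m(\cdot\,;t):=\sum_{A\in\mathcal C_n}\frac{Z(A)}{Z_n}\,m^A .$$
We measure the influence of the starting configuration by
$$D(Y):=\sum_{A\in\mathcal C_n}\frac{Z(A)}{Z_n}\,\|m^A-\hat m\| ,\qquad \bar D:=\sum_YP_n(Y)D(Y).$$

To relate this to the true map, condition on the measurements before the window and let $\mu:=m(\cdot\,;t-T)$. The list $Y$ then has probability $\sum_A\mu(A)Z(A)$, and $m(\cdot\,;t)$ is the average of the $m^A$ with weights proportional to $\mu(A)Z(A)$. By convexity,
$$\mathrm E\big[\|m-\hat m\|\ \big|\ \text{earlier measurements}\big]\le\sum_Y\sum_{A}\mu(A)Z(A)\|m^A-\hat m\|\le\binom Nn\bar D. \tag{2}$$
The rest of this section bounds $\bar D$.

### 4.1 Stable polynomials

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. It is *multi-affine* if it has degree at most one in each variable. A random $0/1$ vector $X$ is *strongly Rayleigh* if $\mathrm E\prod_iz_i^{X_i}$ is stable. We write $z^B:=\prod_{x\in B}z_x$ and use the following facts.

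**(S1)** The elementary symmetric polynomials $e_j$ are stable. Stability is preserved by products, positive scaling of variables, and identification of variables. Unless the result is zero, it is also preserved by differentiation, substitution of a real number for a variable, and limits of bounded degree. In particular, marginals of strongly Rayleigh vectors, and their conditionings on coordinates, are strongly Rayleigh [4].

**(S2)** Let $F$ be stable and multi-affine with nonnegative coefficients, and let $F'$ be $F$ with two variables exchanged. Then $F+\alpha F'$ is stable for all $\alpha\ge0$ [4, Theorem 4.20].

**(S3)** Increasing functions of disjoint sets of coordinates of a strongly Rayleigh vector have nonpositive covariance [4, Theorem 4.9].

**(S4)** A stable multi-affine $F$ satisfies $\partial_iF\,\partial_jF\ge F\,\partial_i\partial_jF$ at all real points [5].

Fusing a measurement of the form (1) scales the variables $z_x$. The motion is a limit of random exchanges of two cells. By (S1) and (S2), *fusion and motion both preserve stability*. This remains true when the polynomial has additional variables on which they do not act.

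We also need a standard consequence of (S4), which we prove for completeness.

**Lemma 1.** *Let $(X_1,X_2,X_3)$ be strongly Rayleigh, with means $o_i$, covariances $C_{ij}$, and $\kappa:=\mathrm E\prod_i(X_i-o_i)$. Then $\kappa^2\le4|C_{12}C_{13}C_{23}|$.*

*Proof of Lemma 1.* The substitution $z_i=(1+(1-o_i)u_i)/(1-o_iu_i)$ preserves the upper half-plane. Making it in the generating polynomial and clearing denominators shows that
$$\mathrm E\prod_i\big(1+u_i(X_i-o_i)\big)=1+\sum_{i<j}C_{ij}u_iu_j+\kappa u_1u_2u_3$$
is stable. By (S4) at $(0,0,u)$, we have $C_{13}C_{23}u^2-\kappa u-C_{12}\ge0$ for all real $u$. The discriminant is therefore nonpositive. ∎

### 4.2 Counting and forgetting

The next inequality holds for every list of measurements and needs no connectivity.

**Theorem 1.** *Under Assumption 1, for every list $Y$ of measurements with likelihoods of the form (1),*
$$D(Y)\le20N\,\frac{\sqrt{Z_{n-1}Z_{n+1}}}{Z_n}\le20N\,\frac{\sqrt{P_{n-1}(Y)P_{n+1}(Y)}}{P_n(Y)} .$$

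The proof lets the number of objects fluctuate and reveals the initial configuration one cell at a time, as in the martingale arguments of [15]. Each revelation moves the final configuration monotonically. Its entire effect can therefore be read from the expected number of objects.

*Proof of Theorem 1.* The second inequality follows from $\binom N{n-1}\binom N{n+1}\le\binom Nn^2$. For the first, let $\rho:=\sqrt{Z_{n-1}Z_{n+1}}/Z_n$. Since $D\le1$, we may assume $\rho\le1/2$.

Set $\zeta:=\sqrt{Z_{n-1}/Z_{n+1}}$. Draw a pair $(A,B)$ of subsets of $\mathcal R$ with probability proportional to $\zeta^{|B|}\Psi(A,B)$, and let $Q:=|A|=|B|$. The polynomial
$$\sum_{A,B}\zeta^{|B|}\Psi(A,B)\,w^{\mathcal R\setminus A}z^B$$
is obtained from $\prod_x(w_x+z_x)$ by motion, fusion and scaling in the variables $z$. It is therefore stable.

Setting all $w_x=1$ and identifying the $z_x$ shows that the generating polynomial of $Q$ has only real roots. By Newton's inequalities, $\nu_j:=\mathrm P(Q=j)$ is log-concave. Our choice of $\zeta$ gives $\nu_{n\pm1}=\rho\nu_n$. Hence $\nu_{n\pm j}\le\rho^j\nu_n$, and
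$$\mathrm E|Q-n|\le\frac{2\rho\,\nu_n}{(1-\rho)^2}\le8\rho\,\nu_n. \tag{3}$$

Number the cells and let $W_i:=\mathbf 1[i\notin A]$. Let $\mu_i$ be the distribution of $B$ given $W_1,\dots,W_i$, and let $Q_i:=\mathrm E[Q\mid W_1,\dots,W_i]$. We claim that
$$\|\mu_i-\mu_{i-1}\|\le|Q_i-Q_{i-1}|. \tag{4}$$
Indeed, given $W_1,\dots,W_{i-1}$, fact (S3) shows that $W_i$ has nonpositive covariance with every increasing function of $B$. So $\mu_i$ stochastically dominates $\mu_{i-1}$ if $W_i=0$, and is dominated by it if $W_i=1$. By Strassen's theorem, the two distributions can be coupled so that the set drawn from the dominating one contains the other. When the sets differ, their sizes differ by at least one. This proves (4).

Since $\mathrm E|Q_i-n|\le\mathrm E|Q-n|$, summing (4) gives $\mathrm E\|\mu_N-\mu_0\|\le2N\,\mathrm E|Q-n|$. Now $\mu_N=m^A$. Also, $\hat m$ is $\mu_0$ conditioned on $Q=n$, so $\|\mu_0-\hat m\|=\mathrm P(Q\ne n)\le\mathrm E|Q-n|$. Therefore, by (3),
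$$\nu_nD(Y)=\mathrm E\big[\mathbf 1[Q=n]\,\|\mu_N-\hat m\|\big]\le(2N+1)\,8\rho\,\nu_n\le20N\rho\,\nu_n. \qquad∎$$

### 4.3 Sensors that cover the region

For these sensors, the window length does not depend on the rates.

**Theorem 2.** *Under Assumption 1 and either Assumption 3′ or 3″, for every prior and every measurement time $t\ge Kh$,*
$$\mathrm E\|m(\cdot\,;t)-\hat m(\cdot\,;t)\|\le20N\binom Nn e^{-\beta^2K/2}.$$
*If the prior is uniform, the factor $\binom Nn$ can be omitted.*

*Proof of Theorem 2.* By Theorem 1, $\bar D\le20N\sum_Y\sqrt{P_{n-1}P_{n+1}}$. We show that this sum is at most $(1-\beta^2)^{K/2}$.

Under Assumption 3′, $\sum_YP_{n\pm1}(Y)=(1\pm\beta)^K$, and the Cauchy–Schwarz inequality gives the bound.

Under Assumption 3″ with $j$ objects, the detections are independent Bernoulli variables with parameter $p_0+(p_1-p_0)j/N$, whatever the trajectory. By Cauchy–Schwarz, replacing $Y$ by the detections alone can only increase the sum. For two Bernoulli distributions whose parameters differ by $\beta$, the corresponding sum is at most $\sqrt{1-\beta^2}$. This gives the bound again.

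The first claim now follows from (2). If the prior is uniform, then $\mathrm E\mu(A)=1/\binom Nn$. The other terms in the middle expression of (2) do not depend on the earlier measurements, so its expectation is $\bar D$. ∎

### 4.4 Steerable sensors

A policy under Assumption 3 may follow one object, watch cells that it believes empty, or stop measuring. It need not reveal the number of objects. Nevertheless, no policy can prevent forgetting.

**Theorem 3.** *Under Assumptions 1, 2 and 3, for every prior, every policy, and every measurement time $t\ge T=Kh$,*
$$\mathrm E\|m(\cdot\,;t)-\hat m(\cdot\,;t)\|\le5\sqrt N\binom Nn\exp\Big(-\frac{c\,\lambda^2\,T}{\Lambda N^7}\Big),\qquad c:=5\cdot10^{-10}.$$

For a given $T$, the bound depends neither on the sensor distributions nor on $h$. To prove it, set
$$\tau:=\frac N\lambda,\qquad\delta:=\frac{10^{-9}\lambda}{\Lambda N^6}.$$
Divide the window into $r:=\lfloor T/(2\tau)\rfloor$ consecutive *blocks* of length $2\tau$, followed by a remainder.

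Consider one block and fix all the measurements before it. Let $\pi$ and $\pi^-$ be the maps at the start of the block, computed from the uniform priors on $\mathcal C_n$ and $\mathcal C_{n-1}$ at the start of the window. Let $P$ and $P^-$ be the corresponding distributions of the list $Y'$ of measurements in the block. Let $M$ be the transfer matrix of the *second half* of the block, restricted to $\mathcal C_n$, and put
$$\omega(Y'):=1-\frac{\min_{A,B}M(A,B)}{\max_{A,B}M(A,B)} .$$

**Lemma 2.** *Under Assumptions 1, 2 and 3,*
$$\sum_{Y'}\sqrt{P(Y')P^-(Y')}\;\omega(Y')\le1-2\delta .$$

*Proof of Lemma 2.* Shift time so that the block is $(0,2\tau]$. Toss a fair bit $U$, and start the objects from $\pi$ if $U=1$ and from $\pi^-$ if $U=0$. All probabilities in this proof refer to this mixture.

Let $X_x$ indicate that cell $x$ is occupied at time $t$. Conditionally on the measurements up to time $t$, define
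$$p:=\mathrm EU,\qquad o(x):=\mathrm EX_x,\qquad b(x):=\mathrm{Cov}(U,X_x),\qquad C(x,x'):=\mathrm{Cov}(X_x,X_{x'}).$$
The generating polynomial of $(1-U,X)$ is obtained from $e_n(z,w)=e_n(z)+we_{n-1}(z)$ by motion, fusion and scaling. This vector is therefore strongly Rayleigh at all times. Since $\sum_xX_x=n-1+U$, we get
$$b(x)\ge0,\qquad\sum_xb(x)=p(1-p)\le\tfrac14 .$$

Because the rates are symmetric, both $o$ and $b$ obey the single-object equation $\dot u(x)=\sum_{x'}q_t(x,x')(u(x')-u(x))$ between measurements. Its propagator $H_{s,t}$ is doubly stochastic. By Assumption 2, it contracts the Euclidean norm of zero-sum vectors by the factor $e^{-\lambda(t-s)}$.

The $k$th measurement multiplies the conditional distribution by $1+\theta_k(X_{a_k}-o_k)$, where
$$o_k:=o(a_k),\qquad\theta_k:=\frac{g_k^1(s_k)-g_k^0(s_k)}{o_kg_k^1(s_k)+(1-o_k)g_k^0(s_k)} .$$
Here and below, conditional moments indexed by $k$ are taken just before that measurement. Given the past, $\theta_k$ has mean zero, and we denote its variance by $v_k$. Write
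$$b_k:=b(a_k),\qquad C_k(x):=C(x,a_k),\qquad\sigma_k:=C(a_k,a_k),$$
and let $\kappa_k(x)$ be the mixed third central moment of $U,X_x,X_{a_k}$. The jumps at the measurement are
$$\Delta p=\theta_kb_k,\qquad\Delta o=\theta_kC_k,\qquad\Delta b=\theta_k\kappa_k-\theta_k^2b_kC_k. \tag{5}$$

The covariance of $X_{a_k}$ with any $[0,1]$-valued variable is at most $\sigma_k$ in absolute value. Thus $b_k\le\sigma_k$ and $\|C_k\|_\infty\le\sigma_k$. We have $\kappa_k(a_k)=(1-2o_k)b_k$, and Lemma 1 applies to every $x\neq a_k$. Consequently,
$$\|\kappa_k\|_2^2\le b_k^2+4b_k\sigma_k\sum_xb(x)\le2b_k\sigma_k. \tag{6}$$

The sum in the lemma equals $\mathrm E[2\sqrt{p(1-p)}\,\omega]$, with $p$ taken at time $2\tau$. By (5) and the orthogonality of martingale increments,
$$I:=\mathrm E\big(p-\tfrac12\big)^2=\mathrm E\sum_kv_kb_k^2 .$$
We distinguish two cases.

**Case 1:** $I\ge\delta$. The claim follows from $\omega\le1$ and $2\sqrt{p(1-p)}\le1-2(p-\frac12)^2$.

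**Case 2:** $I<\delta$. We show in four steps that $\omega\le8/9$ with probability at least $1/2$. This suffices, because then $\mathrm E\,\omega\le17/18\le1-2\delta$.

*Step 1: A bound on the total effect of the sensors.* The quantity $\sum_xo(x)(1-o(x))$ lies in $[0,N/4]$. Between measurements it increases at the rate $2\sum_{\{x,x'\}}q_t(x,x')(o(x)-o(x'))^2\le N\Lambda$. By (5), the $k$th measurement decreases it in conditional expectation by $v_k\|C_k\|_2^2\ge v_k\sigma_k^2$. Hence
$$\mathrm E\sum_kv_k\sigma_k^2\le\frac N4+2\tau N\Lambda\le\frac{3N^2\Lambda}\lambda .$$
By Cauchy–Schwarz,
$$J:=\mathrm E\sum_kv_kb_k\sigma_k\le\sqrt{3N^2\Lambda\delta/\lambda}<6\cdot10^{-5}N^{-2}. \tag{7}$$

*Step 2: Every cell becomes correlated with $U$.* Write $b^t$ for the vector $b$ at time $t$. By (5),
$$b^t=H_{0,t}b^0+\xi^t-\chi^t,\qquad\xi^t:=\sum_{t_k\le t}\theta_kH_{t_k,t}\kappa_k,\qquad\chi^t:=\sum_{t_k\le t}\theta_k^2b_kH_{t_k,t}C_k .$$
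The vector $b^0$ is nonnegative and has sum $1/4$. For $t\ge\tau$, every entry of $H_{0,t}b^0$ is therefore at least $\frac1{4N}-\frac14e^{-N}\ge\frac1{8N}$.

Next, $\sup_t\|\chi^t\|_\infty\le\sum_k\theta_k^2b_k\sigma_k$, which has mean $J$. This supremum exceeds $1/(32N)$ with probability at most $32NJ$.

Finally, $\|\xi^t\|_2$ does not increase between measurements, and $\|\xi^t\|_2^2-\sum_{t_k\le t}v_k\|\kappa_k\|_2^2$ is a supermartingale. Stop it when $\|\xi^t\|_2$ first exceeds $1/(32N)$. By (6), this happens with probability at most $2(32N)^2J$.

By (7), these two probabilities add up to less than $1/8$. Outside the two events, $b_k\ge1/(16N)$ for every measurement in the second half of the block, *whichever cell the policy selects*.

*Step 3: The measurements in the second half are weak.* Let $\sum'$ and $\prod'$ range over these measurements. Put $V:=\sum'(\theta_k^2+v_k)$ and $\eta:=1/(40N)$. Outside the events of Step 2,
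$$V\le256N^2\sum_k(\theta_k^2+v_k)b_k^2 .$$
The right-hand side has mean $512N^2I$, so it exceeds $\eta$ with probability at most $20480N^3\delta<0.001$. Thus $\mathrm P(V\le\eta)\ge0.87$.

*Step 4: All entries of $M$ are comparable.* Let $\Pi$ be the transition matrix of the motion on $\mathcal C_n$ during the second half. By the theorem of Caputo, Liggett and Richthammer [7], the spectral gap of symmetric exclusion is at least that of a single object. Hence
$$\Big|\Pi(A,B)-\tbinom Nn^{-1}\Big|\le e^{-\lambda\tau}=e^{-N}\le\tfrac12\tbinom Nn^{-1}.$$
Any two entries of $\Pi$ therefore have ratio at most $3$.

Up to a factor independent of $A$ and $B$, we have $M(A,B)=\Pi(A,B)L(A,B)$. Here $L(A,B)$ is the average of
$${\prod}'\big(1+\theta_k(\mathbf 1[a_k\in\tilde S(t_k)]-o_k)\big)$$
over an independent trajectory $\tilde S$ conditioned to go from $A$ to $B$. Fix $A$ and $B$, and insert these positive factors one at a time. This gives $L(A,B)=\prod'(1+\theta_ku_k)$, where $u_k$ is the average of $\mathbf 1[a_k\in\tilde S(t_k)]-o_k$ weighted by the earlier factors. In particular, $|u_k|\le1$, and $u_k$ is determined before the $k$th reading.

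We now use the exponential supermartingale of [3]. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives, for real $\alpha$,
$$\mathrm E\big[e^{\alpha\theta_ku_k-\alpha^2\theta_k^2/2}\ \big|\ \text{past}\big]\le e^{\alpha^2v_k/2}.$$
Hence $\mathrm E\exp(\alpha\sum'\theta_ku_k-\alpha^2V/2)\le1$. Taking $\alpha=\pm1/(2\eta)$,
$$\mathrm P\Big(\Big|{\sum}'\theta_ku_k\Big|\ge\tfrac12,\ V\le\eta\Big)\le2e^{-1/(8\eta)}=2e^{-5N}.$$
There are at most $4^N$ pairs $(A,B)$, and $2\cdot4^Ne^{-5N}<0.01$. So with probability at least $0.86$, we have $V\le\eta$ and $|\sum'\theta_ku_k|<1/2$ for all pairs.

Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, on this event $|\log L(A,B)|\le\frac12+\eta<\frac12\log3$ for all $A,B$. Any two entries of $M$ then have ratio at most $9$, so $\omega\le8/9$. ∎

*Proof of Theorem 3.* Fix the measurements before the window. Given $Y$, the trajectory is a Markov chain whose transition probabilities do not depend on the starting configuration. Over the second half of block $i$, they are
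$$\frac{M_i(B,B')\phi(B')}{\sum_{B''}M_i(B,B'')\phi(B'')}\ \ge\ (1-\omega_i)\frac{\phi(B')}{\sum_{B''}\phi(B'')},$$
where $\phi(B')$ is the likelihood of the later measurements. As in [9], this minorization contracts total variation by the factor $\omega_i$. Thus $\|m^A-m^{A'}\|\le\Omega:=\prod_{i=1}^r\omega_i$ for all $A,A'\in\mathcal C_n$, and so $D(Y)\le\Omega$.

Take the geometric mean of this bound and that of Theorem 1, and apply Cauchy–Schwarz:
$$\bar D\le\sqrt{20N}\Big(\sum_Y\Omega\sqrt{P_nP_{n-1}}\Big)^{1/2}\Big(\sum_Y\sqrt{P_nP_{n+1}}\Big)^{1/2}.$$
The second sum is at most one. In the first, factor $P_n$ and $P_{n-1}$ into conditional probabilities and sum backward in time. The remainder contributes at most one. By Lemma 2, each block contributes at most $1-2\delta$. Therefore
$$\bar D\le\sqrt{20N}\,e^{-\delta r}\le5\sqrt N\,e^{-\delta T/(2\tau)},$$
and the theorem follows from (2). ∎

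## 5 Recursive probabilistic map building

The filter keeps a queue of the last $K$ measurements, together with the rates for those $K$ steps. To fuse a measurement, it appends it to the queue and drops the oldest entry once the queue is full. It answers queries from the true prior until the first entry is dropped, and from the uniform prior afterward. We assume that $h$ and all rates, likelihoods and prior weights are rational numbers of at most $d$ bits.

**Theorem 4.** *Let Assumption 1 hold and let $0<\epsilon<1$. Under Assumptions 2 and 3, set*
$$K:=\Big\lceil\frac{\Lambda N^7}{c\,\lambda^2h}\log\frac{10\sqrt N\,2^N}\epsilon\Big\rceil .$$
*Alternatively, under Assumption 3′ or 3″, set*
$$K:=\Big\lceil\frac2{\beta^2}\log\frac{40N\binom Nn}\epsilon\Big\rceil .$$
*If the prior is separable, then at every measurement time $t$ the filter can draw configurations from a distribution $\tilde m(\cdot\,;t)$ such that*
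$$\mathrm E\|m(\cdot\,;t)-\tilde m(\cdot\,;t)\|\le\epsilon .$$
*Its memory and its time per update or sample are polynomial in $N$, $K$, $\Lambda h$, $d$ and $1/\epsilon$, independently of $t$. For an arbitrary prior, the same holds at all measurement times $t>Kh$.*

For a uniform prior, the factor $\binom Nn$ can be omitted. Under Assumption 3′, the filter then retains only $O(n^2\gamma^{-2}\log(N/\epsilon))$ measurements.

Queries are answered with the following result of Chen and Liu [8, Theorem 1.6]. Let $F$ and $G$ be multi-affine polynomials in $s$ variables, with nonnegative coefficients, that are log-concave on the positive orthant. Suppose that for each we can evaluate any coefficient, know one nonzero coefficient, and have a bound $R$ on the ratios of nonzero coefficients. Then a randomized algorithm estimates any coefficient of $FG$ within a factor $1\pm\epsilon$, with probability at least $3/4$, using a number of operations polynomial in $s$, $\log R$ and $1/\epsilon$.

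Homogeneous stable polynomials with nonnegative coefficients are log-concave on the positive orthant [6]. The next lemma is an application of these results, of the same kind as those to the six-vertex model and quantum spin systems in [8].

**Lemma 3.** *Under Assumption 1, consider a separable prior and any $K$ measurements of the form (1). The resulting map can be sampled within total variation $\epsilon$ in time polynomial in $N,K,\Lambda h,d,1/\epsilon$. In the same time, the probability that specified cells are occupied and other specified cells are empty can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$.*

*Proof of Lemma 3.* We first replace the motion by finitely many exchanges. For one time step, let $R_e$ be the matrix that exchanges the contents of a pair $e$ of cells with positive rate. Put
$$\alpha_e:=hq(e),\qquad \alpha:=\sum_e\alpha_e\le N\Lambda h,$$
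and let $\alpha_*$ be the smallest of $1$ and the $\alpha_e$. The transition matrix is proportional to $\Gamma:=\exp(\sum_e\alpha_eR_e)$. A reachable configuration can be reached by at most $N^2$ exchanges along a spanning forest. So every nonzero entry of $\Gamma$ is at least $\Gamma_*:=\alpha_*^{N^2}/(N^2)!$.

Compare $\Gamma$ with $\Gamma':=\big(\prod_e(\mathrm{Id}+\alpha_eR_e/L)\big)^L$ by expanding both in words in the $R_e$. A word of length $j$ occurs in $\Gamma'$ at least $\binom Lj$ times and at most $\binom{L+j-1}j$ times. For $j\le L$, the ratio of its coefficients in $\Gamma'$ and $\Gamma$ thus lies between $\prod_{i<j}(1-i/L)$ and $\prod_{i<j}(1+i/L)$. In either expansion, the words longer than $j_0$ have total weight at most $\sum_{j>j_0}\alpha^j/j!\le2^{-j_0}e^{2\alpha}$.

Let $\epsilon':=\epsilon/(20K)$. Choose $j_0$ so that $2^{-j_0}e^{2\alpha}\le\epsilon'\Gamma_*$, and take $L:=\lceil j_0^2/\epsilon'\rceil$. Both can be taken of polynomial size, and $|\Gamma'-\Gamma|\le2\epsilon'\Gamma$ entrywise. Using $\Gamma'$ in all $K$ steps changes every posterior probability by a factor within $1\pm\epsilon/2$.

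We now have a circuit of polynomially many gates of the form $\mathrm{Id}+aR_e$. The gates cut the time line of each cell into *wires*. Give wire $i$ two variables: $z_i$ marks it as occupied at its start, and $w_i$ marks it as empty at its end. To a gate with incoming wires $1,2$ and corresponding outgoing wires $3,4$, assign
$$(w_1+z_3)(w_2+z_4)+a\,(w_1+z_4)(w_2+z_3).$$
This polynomial lists the entries of the gate and is stable by (S2).

Let $F$ be the product of three things: the gate polynomials; $e_n$ in the variables $z_i$ of the initial wires, each scaled by its prior weight; and $e_{N-n}$ in the variables $w_i$ of the final wires. Let
$$G:=\prod_i(z_i+\phi_iw_i),$$
where $\phi_i$ is the product of the factors $\ell_1(y_k,x)$ that fall on wire $i$.

In the coefficient of $\prod_iz_iw_i$ in $FG$, the polynomial $G$ forces the two ends of each wire to agree, and contributes $\phi_i$ when the wire is occupied. This coefficient is therefore the total weight of all trajectories. To require that a final cell be occupied or empty, we delete one term from the corresponding factor of $G$.

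Both $F$ and $G$ are homogeneous, stable and multi-affine. Each is a product of explicit factors in disjoint variables, so the remaining hypotheses of [8] hold with $\log R$ polynomial. Ratios of the estimates give the required probabilities, and medians of repeated runs make failure as unlikely as needed. Fixing the final cells one at a time, according to their estimated conditional probabilities, gives the sampler [13]. ∎

*Proof of Theorem 4.* For $t\le Kh$, apply Lemma 3 to the true prior. For $t>Kh$, Theorem 3 or Theorem 2 gives $\mathrm E\|m-\hat m\|\le\epsilon/2$, and Lemma 3 samples $\hat m$ within $\epsilon/2$. ∎

## 6 Other motion models

The model of [11] allows asymmetric time-varying rates and minimum distances in an arbitrary metric. With either freedom, the objects can compute. We use the familiar device of hiding a cryptographic problem in a hidden Markov model (cf. [19]).

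Call a family of models *regular* if it has a known initial configuration, $h=1$, predetermined sensors as in Assumption 3, and $q_t(x,x')\ge\lambda/N$ for all $x\ne x'$. We also require the rates, $1/\lambda$, $d$ and the number of measurements to be polynomial in $N$. Under Assumption 1, Theorem 4 solves every regular family in polynomial time.

**Theorem 5.** *Suppose that a randomized polynomial-time algorithm samples the probabilistic map with expected total variation error at most $1/2$.*

*(a) If it does so for all regular families with possibly asymmetric rates, where the only constraint is one object per cell, then every function computed by efficiently constructible polynomial-size Boolean formulas can be inverted in polynomial time.*

*(b) If it does so for all regular families with symmetric rates and an arbitrary metric and $d_{\min}$, then every function computed by efficiently constructible polynomial-size circuits can be inverted in polynomial time.*

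*Here inverting $F$ means finding a preimage of $F(u)$ with probability at least $1/3$, for uniformly random $u$.*

Thus (b) would rule out one-way functions, and (a) would rule out those of logarithmic depth.

*Proof of Theorem 5.* We first construct, with zero rates allowed, a system that draws a random input $u$, stores it in designated cells, and writes $F(u)$ in other cells. Each operation switches on some unit rates for an integer time $\tau_0$.

(a) A unit rate from $x$ to $x'$ alone leaves the AND of the two occupancies in $x$ and their OR in $x'$, except with probability $e^{-\tau_0}$. Call this a comparator. Write the formulas with AND and OR gates and a total of $s$ literals at the leaves.

For each input bit, take an odd number $L$ of objects. Let each one jump at unit rates to its own left or right exit cell. Sort the left exits with comparators, so that the $j$th is occupied exactly when at least $j$ objects went left. Sort the right exits likewise. Define the input bit to be one if a majority went left.

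Except with probability $O(s/\sqrt L)$, the left exits numbered $(L+1)/2,\dots,(L+1)/2+s$ all hold this bit, and the right exits with these numbers all hold its negation. Reserve one copy for storage and assign distinct copies to the leaves. Since a formula uses each intermediate value once, comparators now evaluate $F$.

(b) Write the circuit with NOR gates. Give each node an object, a home cell where the object starts, and a pool of further cells. The pool has one cell for an input node and $L$ cells for a gate. Put distance $1$ between each cell in the pool of a gate and each cell in the pools of its inputs. Put distance $2$ between all other distinct cells, and let $d_{\min}=2$.

Process the nodes in topological order, switching on symmetric unit rates between the home and the pool. An input object ends in its pool with probability $\frac12+O(e^{-\tau_0})$. A gate object stays home if one of its inputs is in its pool. Otherwise it ends in its own pool, except with probability $O(1/L+e^{-\tau_0})$. Reading an empty home as the value one, the system evaluates the circuit and stores its input.

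In both cases, choose $L$ and $\tau_0$ polynomially large, so that the system can be coupled to an exact evaluation on a uniform $u$ with failure probability at most $0.01$. Read each output cell once, with total error probability at most $0.01$, and make all other measurements uninformative. Finally, add $\lambda/N$ to every rate, with $1/\lambda$ polynomially large, so that an additional jump occurs with probability at most $0.01$. The resulting family is regular.

With probability at least $0.97$, the readings encode the value of $F$ on the stored input. If the true final configuration is replaced by the algorithm's sample, this probability is still at least $0.47$. The distribution of the readings is within $0.03$ of that of the encoding of $F(u)$. Supplying the latter to the algorithm therefore yields a preimage with probability at least $0.44$. ∎

## 7 Conclusions

Under symmetric exclusion and single-cell measurements, the joint probabilistic map can be sampled indefinitely at polynomial cost, with arbitrarily small expected error. The map forgets its prior whenever the measurements could have counted the objects. When a steerable sensor in a connected region fails to count them, it also fails to stop them from mixing.

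The guarantees hold in expectation over measurements generated by the model. The polynomials in Theorems 3 and 4 have high degree, so the algorithm establishes tractability but is not yet practical. The best forgetting time under Assumption 3 remains to be determined. The constructions in Theorem 5 use time-varying rates and, in part (b), an artificial metric. They leave open the cases of a constant drift and of a larger Euclidean minimum distance in the plane.

## References

[1] U. Agrawal, A. Zabalo, K. Chen, J. H. Wilson, A. C. Potter, J. H. Pixley, S. Gopalakrishnan, and R. Vasseur. Entanglement and charge-sharpening transitions in U(1) symmetric monitored quantum circuits. *Phys. Rev. X*, 12, 2022.

[2] R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.*, 35, 1997.

[3] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 18, 2008.

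[4] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.

[5] P. Brändén. Polynomials with the half-plane property and matroid theory. *Adv. Math.*, 216, 2007.

[6] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192, 2020.

[7] P. Caputo, T. M. Liggett, and T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.*, 23, 2010.

[8] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

[9] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 2001.

[10] N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. In *Proc. ACM Symp. on Theory of Computing*, 2023.

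[11] J. P. Hespanha and H. H. Kızıloçak. Efficient computation of dynamic probabilistic maps. In *Proc. 10th Mediterranean Conf. on Control and Automation*, 2002.

[12] T. Iadecola. Local Markov order and global inference in many-body dynamics. arXiv:2607.06689, 2026.

[13] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.

[14] B. Marthi, H. Pasula, S. Russell, and Y. Peres. Decayed MCMC filtering. In *Proc. Conf. on Uncertainty in Artificial Intelligence*, 2002.

[15] R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23, 2014.

[16] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 25, 2015.

[17] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 20, 2015.

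[18] L. Rimella and N. Whiteley. Exploiting locality in high-dimensional factorial hidden Markov models. arXiv:1902.01639, 2019.

[19] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *Proc. ACM Symp. on Theory of Computing*, 2018.
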